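# A Gap-Free Linearly Convergent Algorithm for the H-Spectral Radius of Weakly Irreducible Nonnegative Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonal similarity algorithm with adaptive row-wise shifts is given for the H-spectral radius of a weakly irreducible nonnegative tensor. No symmetry is assumed. Let $m$ be the order, $\bar r$ the largest row sum, $x$ the Perron vector, and $\Lambda=(m-1)\ln(\max_i x_i/\min_i x_i)$. Without knowing $\Lambda$, the algorithm encloses the H-spectral radius in an interval of length $\varepsilon<\bar r$ in $O((1+\Lambda)\ln(2\bar r/\varepsilon))$ steps. The constant is absolute, and no spectral gap enters. Each step is a rough solution of one diagonally dominant linear system. In real arithmetic, the expected cost of a randomized implementation is therefore $1+\Lambda$ times the input size, up to polylogarithmic factors. In general $\Lambda$ can be exponential in the dimension, but for index-cyclic symmetric positive tensors it is at most logarithmic in the entries and quadratic in the chain length. It is also proved that no choice of real scalar shifts gives the usual diagonal similarity algorithm such a bound. For every $\beta<1$, that algorithm needs $\Omega(\varepsilon^{-\beta})$ steps on some tensors with $\Lambda\le\ln3$ and dimension $O(\ln(1/\varepsilon))$.

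**Keywords:** nonnegative tensor; H-spectral radius; diagonal similarity; linear convergence; shift parameter; index-cyclic chain

## 1. Introduction

Computing the largest eigenvalue is a basic problem in the spectral theory of nonnegative tensors. Let $\mathcal A=(a_{i_1\cdots i_m})$ be a real tensor of order $m\ge2$ and dimension $n\ge2$. A real number $\lambda$ is an H-eigenvalue of $\mathcal A$, in the sense of Qi [1] and Lim [2], if some real $x\ne0$ satisfies

$$\mathcal Ax^{m-1}=\lambda x^{[m-1]},$$

where

$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad (x^{[m-1]})_i=x_i^{m-1}.$$

The largest modulus of an H-eigenvalue is the H-spectral radius $\rho(\mathcal A)$.

In 2009, Ng, Qi and Zhou [3] extended the power method to nonnegative tensors, and in 2010, Liu, Zhou and Ibrahim [4] added a shift. The method can be written as a sequence of diagonal similarities that equalize the row sums [5–7]. Algorithm 1 is the form used by Wang and Lyu [7], except that we let the shift vary.

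> **Algorithm 1: Diagonal similarity algorithm with scalar shifts**
>
> **Step 0.** Take $\varepsilon>0$, $\mathcal A^{(0)}=\mathcal A$ and $k=0$.
>
> **Step 1.** Form the row sums $r_i^{(k)}=\sum_{i_2,\dots,i_m}a^{(k)}_{ii_2\cdots i_m}$, their maximum $\bar r^{(k)}$ and their minimum $\underline r^{(k)}$. Stop if $\bar r^{(k)}-\underline r^{(k)}<\varepsilon$.
>
> **Step 2.** Choose a real shift $\gamma_k$ and put
> $$D_k=\operatorname{diag}\left(\frac{r_i^{(k)}+\gamma_k}{\bar r^{(k)}+\gamma_k}\right)^{1/(m-1)},\qquad \mathcal A^{(k+1)}=D_k^{-(m-1)}\cdot\mathcal A^{(k)}\cdot D_k .$$
> Increase $k$ by one and return to Step 1.

The linear convergence of this method with a fixed shift has been studied for a growing list of tensor classes. In 2012, Zhang and Qi [8] treated essentially positive tensors, and Zhang, Qi and Xu [9] treated weakly positive tensors. Friedland, Gaubert and Han [10] and Hu, Huang and Qi [11] proved R-linear convergence for weakly primitive tensors, and Lins [12] removed the need for a unique positive eigenvector.

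In 2026, Wang and Lyu [7] introduced index-cyclic symmetric positive tensors. For these they obtained a contraction factor $\alpha$ with

$$1-\alpha\le\frac1{4(m-1)}\left(\frac{\underline a}{\bar r^{(0)}}\right)^{n},\tag{1}$$

where $\underline a$ is the smallest entry on an index-cyclic chain. They asked how the shift should be selected. All of these rates are limited by the spectral gap of the linearized iteration, which can be arbitrarily small even when the Perron vector is nearly constant.

Other methods do more work in each step. In 2017, Liu, Guo and Lin [13] extended the inverse iteration of Noda [14] to tensors and proved that it is ultimately quadratically convergent. In 2023, Friedland and Gaubert [15] showed that $\rho(\mathcal A)$ can be approximated in polynomial time for weakly irreducible tensors. They used ellipsoid and interior-point methods, whose iteration bounds grow with the size of the tensor. In 2026, Pirazzini and Spielman [16] gave an interior-point method for the related $p\to q$ norm of a nonnegative matrix, with an iteration count of about the square root of the number of nonzero entries.

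For the Perron root of a matrix, more is known. In 2019, Ahmadinejad, Jambulapati, Saberi and Sidford [17] computed it in linear time, up to polylogarithmic factors in the dimension, the accuracy and the condition numbers of the Perron vectors. We know of no such result for general nonnegative tensors of order $m\ge3$.

This paper proves such a result and shows the limits of shift selection in Algorithm 1. For a weakly irreducible $\mathcal A$ with Perron vector $x$, let $\Lambda=(m-1)\ln(\max_i x_i/\min_i x_i)$.

1. A diagonal similarity algorithm with one shift for each row encloses $\rho(\mathcal A)$ to accuracy $\varepsilon$ in $O((1+\Lambda)\ln(2\bar r^{(0)}/\varepsilon))$ steps, with an absolute constant (Theorem 5). A few more steps equalize the row sums (Theorem 6).
2. If $\mathcal A$ has $N$ nonzero entries, the expected number of real operations is $(mN+n)(1+\Lambda)$ times a polylogarithmic factor (Theorem 7).
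3. For index-cyclic symmetric positive tensors with chains of length at most $\ell$, we have $\Lambda\le(m-1)\ell(\ell-1)\ln(\bar r^{(0)}/\underline a)$. The power of $\bar r^{(0)}/\underline a$ that results from (1) is thus replaced by a logarithm (Corollary 1).
4. No real scalar shifts give Algorithm 1 a bound of this kind on essentially positive tensors, even if they are chosen with full knowledge of the tensor (Theorem 8).

For general weakly irreducible tensors, $\Lambda$ can be exponential in $n$ [15, Section 8.3]. The bounds of [15] are then better than ours.

Several ingredients are known. The use of a shifted inverse comes from [13,14]. Halving a shift while rescaling to preserve diagonal dominance is used for matrices in [17]. Our auxiliary equation is a form of the vanishing discount method [18], and the monotonicity of Newton's method for concave systems is classical [19]. The main new estimate is Lemma 3. The eigenvalue equation is concave in the variables $x_i^{m-1}$, while the row sums are convex in their logarithms. Together these facts give an error recursion that contains no constant depending on the tensor.

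Section 2 collects definitions and known results. Section 3 presents the algorithm and its analysis. Section 4 compares the two algorithms on explicit examples and proves the lower bound. Section 5 gives conclusions.

## 2. Related Definitions and Preliminary Results

We write $\mathbb R_+^{[m,n]}$ for the nonnegative tensors of order $m$ and dimension $n$. Let $\langle n\rangle=\{1,\dots,n\}$ and $e=(1,\dots,1)^T$. Inequalities, logarithms and the product $u\circ v$ of vectors are taken componentwise. For $u\in\mathbb R^n$ we put

$$\bar u=\max_iu_i,\qquad \underline u=\min_iu_i,\qquad \operatorname{osc}u=\bar u-\underline u .$$

The following matrix has the same zero pattern as the representation matrix of Hu, Huang and Qi [11], and the same row sums as the tensor.

**Definition 1.** For $\mathcal A\in\mathbb R_+^{[m,n]}$, let $M(\mathcal A)$ be the matrix with entries

$$M(\mathcal A)_{ij}=\frac1{m-1}\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}\,\#\{t\in\{2,\dots,m\}:i_t=j\}.$$

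The tensor is *weakly irreducible* [10,11] if the directed graph of $M(\mathcal A)$ is strongly connected. In that case $\Delta$ denotes the diameter of this graph. The tensor is *irreducible* [20] if every nonempty proper subset $T\subset\langle n\rangle$ admits an entry $a_{ii_2\cdots i_m}>0$ with $i\notin T$ and $i_2,\dots,i_m\in T$. It is *essentially positive* if $a_{ij\cdots j}>0$ for all $i,j$.

In 2013, Friedland, Gaubert and Han proved the Perron–Frobenius theorem in the form that we need.

**Theorem 1** ([10]). *If $\mathcal A\in\mathbb R_+^{[m,n]}$ is weakly irreducible, then $\rho(\mathcal A)>0$ has a positive eigenvector, unique up to scale.*

This eigenvector is the Perron vector. In 2010, Yang and Yang bounded the spectral radius by the row sums.

**Theorem 2** ([21]). *For $\mathcal A\in\mathbb R_+^{[m,n]}$, the number $\rho(\mathcal A)$ lies between the smallest and the largest row sum of $\mathcal A$.*

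For $D=\operatorname{diag}(d_1,\dots,d_n)$ with all $d_i>0$, the *diagonally similar* tensor $D^{-(m-1)}\cdot\mathcal A\cdot D$ has entries $a_{ii_2\cdots i_m}d_i^{-(m-1)}d_{i_2}\cdots d_{i_m}$.

**Theorem 3** ([22]). *Diagonally similar tensors have the same H-eigenvalues.*

In 2026, Wang and Lyu introduced the next two notions.

**Definition 2** ([7]). An *index-cyclic chain of length $\ell$* consists of positive entries $a_{i_1N_1},\dots,a_{i_\ell N_\ell}$, where each $N_t$ is a list of $m-1$ indices, such that:

- the indices $i_1,\dots,i_\ell$ are distinct;
- $N_t$ contains $i_{t+1}$, where $i_{\ell+1}=i_1$;
- each of $i_1,\dots,i_\ell$ occurs exactly $m-1$ times in the lists taken together.

The tensor is *index-cyclic symmetric positive* if there is an index $i_0$ such that every row $i\ne i_0$ has an entry that lies on a chain and has $i_0$ in its list.

By counting, the lists of a chain contain no indices other than $i_1,\dots,i_\ell$. In an index-cyclic symmetric positive tensor, every index therefore lies on a common chain with $i_0$, and the tensor is weakly irreducible. Essentially positive tensors belong to this class, because $a_{ij\cdots j}$ and $a_{ji\cdots i}$ form a chain of length two for $i\neq j$.

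Finally, let $K$ be a square matrix with nonpositive off-diagonal entries and $Ke\ge\tau e$, where $\tau>0$. Such a matrix is a nonsingular M-matrix, so

$$K^{-1}\ge0,\qquad \|K^{-1}\|_\infty\le1/\tau .\tag{2}$$

In 2018, Cohen et al. showed that row diagonally dominant systems can be solved in nearly linear time.

**Theorem 4** ([23,24]). *There are an absolute constant $c$ and a randomized algorithm with the following property. Let $K\in\mathbb R^{n\times n}$ be as above, with $N_K$ nonzero entries, and let $f\in\mathbb R^n$ and $0<\delta<1/2$. The algorithm uses $O\big(N_K\ln^c(n\|K\|_\infty/(\tau\delta))\big)$ operations and, with probability at least $1/2$, returns $v$ with $\|Kv-f\|_\infty\le\delta\|f\|_\infty$.*

The cited papers measure errors and condition numbers in other norms. By (2), passing to the maximum norm changes the argument of the logarithm only polynomially. Theorem 4 is needed only for counting operations.

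## 3. Algorithm and Its Convergence

Fix $\mathcal A\in\mathbb R_+^{[m,n]}$. For $u\in\mathbb R^n$, let $\mathcal A[u]$ be the diagonally similar tensor with entries

$$a_{ii_2\cdots i_m}\exp\left(\frac{u_{i_2}+\dots+u_{i_m}}{m-1}-u_i\right).\tag{3}$$

Let $r(u)$ be its vector of row sums, and put $M(u)=M(\mathcal A[u])$. Then $M(u)e=r(u)$. Adding a multiple of $e$ to $u$ does not change $\mathcal A[u]$. We write $r^{(0)}=r(0)$ and $g_0=\operatorname{osc}r^{(0)}$.

**Definition 3.** Let $\mathcal A$ be weakly irreducible with Perron vector $x^*$, and put $q^*=(m-1)\ln x^*$. The *logarithmic principal ratio* of $\mathcal A$ is $\Lambda(\mathcal A)=\operatorname{osc}q^*$.

The eigenvalue equation says that $r(q^*)=\rho(\mathcal A)e$.

In Algorithm 1, the diagonal of $D_k^{m-1}$ is proportional to $(M(\mathcal A^{(k)})+\gamma_kI)e$. Algorithm 2 uses a shifted inverse instead, with the shift $s_i+\tau$ in row $i$. We assume $\varepsilon<g_0$, since otherwise Theorem 2 already gives the required accuracy.

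> **Algorithm 2: Diagonal similarity algorithm with row-wise shifts**
>
> **Step 0.** Take $0<\varepsilon<g_0$. Put $\mathcal A^{(0)}=\mathcal A$, $\tau=g_0$, $s=\bar r^{(0)}e$ and $k=0$.
>
> **Step 1.** With $K=\operatorname{diag}(s)+\tau I-M(\mathcal A^{(k)})$, find any vector $v$ such that
> $$\tau e\le Kv\le\tfrac98\,\tau e .$$
> Put $D_k=\operatorname{diag}(v)^{1/(m-1)}$ and $\mathcal A^{(k+1)}=D_k^{-(m-1)}\cdot\mathcal A^{(k)}\cdot D_k$. Replace $s$ by $s+\tau\ln v$, and increase $k$ by one.
>
> **Step 2.** If $\min_iv_i<2/3$, return to Step 1.
>
> **Step 3.** If $\bar s-\underline s+\tau\le\varepsilon$, output the interval $[\underline s-\tau,\ \bar s]$ and stop.
>
> **Step 4.** Replace $s$ by $(s+\bar se)/2$ and $\tau$ by $\tau/2$, and return to Step 1.

By a *step* we mean one execution of Step 1. The steps with $\tau=2^{-j}g_0$ form *phase $j$*. We will see that $v$ always exists and is positive.

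**Lemma 1.** *For all $u,\xi\in\mathbb R^n$ and $i\in\langle n\rangle$,*

$$r_i(u)+\sum_jM(u)_{ij}(\xi_j-\xi_i)\ \le\ r_i(u+\xi)\ \le\ \sum_jM(u)_{ij}\exp(\xi_j-\xi_i).\tag{4}$$

**Proof.** In passing from $\mathcal A[u]$ to $\mathcal A[u+\xi]$, the entry with indices $i,i_2,\dots,i_m$ is multiplied by $\exp(t)$. Here $t$ is the mean of the $m-1$ numbers $\xi_{i_2}-\xi_i,\dots,\xi_{i_m}-\xi_i$. This factor is at least $1+t$. By convexity, it is at most the mean of the exponentials of these numbers. Summing over row $i$ gives (4). □

During a phase, the algorithm approaches the solution of $r(p)=\tau p$.

**Lemma 2.** *For every $\tau>0$, the equation $r(p)=\tau p$ has a unique solution $p_\tau$. If $r(u)\le\tau u$, then $u\ge p_\tau$. For every $q\in\mathbb R^n$,*

$$\big(\underline r(q)-\tau\operatorname{osc}q\big)e\ \le\ \tau p_\tau\ \le\ \big(\bar r(q)+\tau\operatorname{osc}q\big)e .\tag{5}$$

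**Proof.** We first prove the comparison principle

$$r(u)\le\tau u\ \text{ and }\ r(u')\ge\tau u'\quad\Longrightarrow\quad u'\le u .\tag{6}$$

Let $i$ maximize $u'_i-u_i$. The upper bound in (4), with $\xi=u'-u$, gives $r_i(u')\le r_i(u)$. Hence $\tau u_i'\le\tau u_i$, which proves (6).

The set $U=\{u:r(u)\le\tau u\}$ is closed, contains $\bar r^{(0)}e/\tau$, and consists of nonnegative vectors. So $\sum_iu_i$ attains its minimum over $U$ at some $p$. Suppose that $r_i(p)<\tau p_i$ for some $i$. A small decrease of $p_i$ preserves this inequality and, by (3), increases no other row sum. This contradicts minimality. Thus $r(p)=\tau p$. Uniqueness and the second assertion follow from (6).

Finally, put

$$u=q-\underline qe+\frac{\bar r(q)}\tau e,\qquad u'=q-\bar qe+\frac{\underline r(q)}\tau e .$$

Then $r(u)=r(q)\le\tau u$ and $r(u')=r(q)\ge\tau u'$. By (6), $u'\le p_\tau\le u$, and (5) follows. □

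The next lemma describes one step. Its estimates involve neither the tensor nor $\tau$.

**Lemma 3.** *Let $\tau>0$ and $\eta\ge0$. Suppose that $s=\tau u\ge r(u)$, and put*

$$K=\operatorname{diag}(s)+\tau I-M(u),\qquad W=\max_i\,(u-p_\tau)_i .$$

*Then $Ke\ge\tau e$. Every $v$ with $\tau e\le Kv\le(1+\eta)\tau e$ is positive, and $u^+=u+\ln v$ satisfies $r(u^+)\le\tau u^+$. Moreover, with $W^+=\max_i(u^+-p_\tau)_i$,*

$$0\le W^+\le W-\ln(1+W)+\ln(1+\eta),\tag{7}$$

$$\exp(-W)\le\min_iv_i\le\frac{1+\eta}{1+W}.\tag{8}$$

**Proof.** Write $r=r(u)$, $M=M(u)$ and $z=s-r\ge0$. Then $Ke=z+\tau e\ge\tau e$, so (2) applies. The vector

$$\hat v=\tau K^{-1}e=e-K^{-1}z$$

is positive, and $\hat v\le v\le(1+\eta)\hat v$.

Apply the upper bound in (4) with $\xi=\ln v$. Since $1-1/t\le\ln t$ for $t>0$,

$$r_i(u^+)\le\frac{(Mv)_i}{v_i}=s_i+\tau-\frac{(Kv)_i}{v_i}\le s_i+\tau\Big(1-\frac1{v_i}\Big)\le s_i+\tau\ln v_i=\tau u_i^+ .$$

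Put $w=u-p_\tau$. By Lemma 2, $w\ge0$ and $w+\ln v=u^+-p_\tau\ge0$. This proves the lower bounds in (7) and (8).

Now apply the lower bound in (4) with $\xi=-w$. It gives

$$s-\tau w=\tau p_\tau=r(p_\tau)\ge r-Mw+r\circ w .$$

Rearranging, we obtain

$$z\ge\tau w+r\circ w-Mw=Kw-z\circ w .$$

Hence $Kw\le(1+W)z$. Multiplication by $K^{-1}\ge0$ gives $w\le(1+W)(e-\hat v)$, and therefore

$$v_i\le(1+\eta)\hat v_i\le(1+\eta)\,\frac{1+W-w_i}{1+W}.\tag{9}$$

At an index with $w_i=W$, this is the upper bound in (8). The function $t+\ln(1+W-t)$ is nondecreasing on $[0,W]$, so it is at most $W$ there. By (9),

$$w_i+\ln v_i\le W-\ln(1+W)+\ln(1+\eta)$$

for every $i$. This is the upper bound in (7). □

We can now prove the convergence theorem. It applies whenever some diagonal similarity equalizes the row sums to within $\varepsilon/2$.

**Theorem 5.** *Let $\mathcal A\in\mathbb R_+^{[m,n]}$ and $0<\varepsilon<g_0$. Suppose that $q\in\mathbb R^n$ satisfies $g:=\operatorname{osc}r(q)\le\varepsilon/2$, and put $\Lambda=\operatorname{osc}q$. Then Algorithm 2 is well defined and has the following properties.*

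*(i) At the end of phase $j$, the interval $[\underline s-\tau,\bar s]$ contains $\rho(\mathcal A)$ and has length at most $g+2^{1-j}(\Lambda+1)g_0$.*

*(ii) Each phase has at most $70(\Lambda+1)/\ln(\Lambda+2)$ steps.*

*(iii) The algorithm stops after at most*

$$\frac{70(\Lambda+1)}{\ln(\Lambda+2)}\,\log_2\frac{16(\Lambda+1)g_0}{\varepsilon}=O\Big((\Lambda+1)\ln\frac{2g_0}\varepsilon\Big)\tag{10}$$

*steps.*

*In particular, if $\mathcal A$ is weakly irreducible, these statements hold with $g=0$ and $\Lambda=\Lambda(\mathcal A)$.*

**Proof.** (I) *Invariants.* Put $u=s/\tau$. We claim that the current tensor is always $\mathcal A[u]$ and that $r(u)\le s$. Both statements hold after Step 0. Step 1 preserves them by Lemma 3 with $\eta=1/8$. Step 4 adds a multiple of $e$ to $u$ and decreases no component of $s$, so it preserves them too. Thus Lemma 3 applies to every step. We call $W=\max_i(u-p_\tau)_i$ the error.

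(II) *The end of a phase.* Suppose that a step gives $\min_iv_i\ge2/3$. By (8), the error before this step is at most $11/16<1$. The function $W-\ln(1+W)$ is increasing for $W\ge0$. So by (7), the error after the step is at most $1-\ln2+\ln(9/8)<1/2$. Hence, at Step 3,

$$\tau p_\tau\le s\le\tau p_\tau+\tfrac12\tau e .\tag{11}$$

The row sums of $\mathcal A[p_\tau]$ are the components of $\tau p_\tau$, and by (11) they lie in $[\underline s-\tau,\bar s]$. By Theorems 2 and 3, this interval contains $\rho(\mathcal A)$. From (5) and (11),

$$\underline r(q)-\tau\Lambda\le\underline s\le\bar s\le\bar r(q)+\tau(\Lambda+1).\tag{12}$$

The length of the interval is therefore at most $g+2\tau(\Lambda+1)$. This proves (i).

(III) *The start of a phase.* We show that every phase starts with error at most $B=7(\Lambda+1)$.

For phase 0, apply (5) with the zero vector in place of $q$. It gives $\tau p_\tau\ge\underline r^{(0)}e$, so the error is at most $1$.

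Suppose next that a phase with parameter $\tau$ ends and the algorithm does not stop. By (i),

$$2\tau(\Lambda+1)>\varepsilon-g\ge\varepsilon/2\ge g .\tag{13}$$

Let $\tau'=\tau/2$, and let $W'$ be the error after Step 4. Step 4 does not change $\bar s$. By (12), and by (5) for $\tau'$,

$$\tau'W'\le\bar r(q)+2\tau'(\Lambda+1)-\underline r(q)+\tau'\Lambda=g+\tau'(3\Lambda+2).$$

By (13), $g<4\tau'(\Lambda+1)$. Hence $W'\le7\Lambda+6\le B$.

(IV) *The length of a phase.* Consider a step that does not end its phase. By (8), it starts with $W>\ln(3/2)>2/5$. By (7), it reduces the error by at least $\ln(1+W)-\ln(9/8)$. Since $7/5>(9/8)^2$ and $\ln(56/45)>1/5$, this reduction is at least

$$\max\big\{\tfrac12\ln(1+W),\ \tfrac15\big\}.$$

The error stays nonnegative. So the number of such steps that start with $W\ge\sqrt B$ is at most

$$\frac{2B}{\ln(1+\sqrt B)}\le\frac{4B}{\ln(1+B)},$$

and the number that start with $W<\sqrt B$ is at most $5\sqrt B$. Add the last step of the phase, and use $1\le\sqrt B\le B/\ln(1+B)$. The phase then has at most $10B/\ln(1+B)$ steps, which proves (ii).

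(V) *The number of phases.* If phase $j$ is not the last one, then (13) gives $2^j<4(\Lambda+1)g_0/\varepsilon$. There are therefore at most $\log_2(16(\Lambda+1)g_0/\varepsilon)$ phases. Together with (ii), this proves (iii).

For a weakly irreducible tensor, take $q=q^*$. □

A few additional steps give nearly equal row sums, and hence an approximate eigenvector.

**Theorem 6.** *Under the assumptions of Theorem 5, put $\eta=\varepsilon/(8\bar r^{(0)})$. After Algorithm 2 stops, execute Step 1 another $\lceil\log_2\log_2(4\bar r^{(0)}/\varepsilon)\rceil$ times, with $1+\eta$ in place of $9/8$. Let $x$ be the diagonal of the product of all the matrices $D_k$, and write $\rho=\rho(\mathcal A)$. Then the final row sums differ by at most $2\varepsilon$, and*

$$\big|\mathcal Ax^{m-1}-\rho\,x^{[m-1]}\big|\le2\varepsilon\,x^{[m-1]}.\tag{14}$$

*If $\mathcal A$ is weakly irreducible and $\mu$ is the smallest positive entry of $M(q^*)$, then also*

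$$(m-1)\operatorname{osc}(\ln x-\ln x^*)\le\frac{2\varepsilon}{\rho}\Big(\frac{2\rho}{\mu}\Big)^{\Delta}.\tag{15}$$

**Proof.** When the algorithm stops, (11) gives $W\le1/2$ and $\operatorname{osc}(\tau p_\tau)\le\varepsilon$. By (7), each additional step satisfies

$$W^+\le W^2/2+\eta\le\max\{W^2,2\eta\}.$$

After $j$ such steps, $W\le\max\{2^{-2^j},2\eta\}$. The final error is therefore at most $2\eta$.

By (3), each entry of the final tensor $\mathcal A[u]$ is at least $\exp(-W)\ge1-W$ times the corresponding entry of $\mathcal A[p_\tau]$. Also $\tau p_\tau\le\bar r^{(0)}e$ by (5), and $\tau\le\bar r^{(0)}$. Hence

$$\tau p_\tau-W\bar r^{(0)}e\ \le\ r(u)\ \le\ s\ \le\ \tau p_\tau+W\bar r^{(0)}e .$$

It follows that $\operatorname{osc}r(u)\le\varepsilon+4\eta\bar r^{(0)}\le2\varepsilon$. The vector $u-(m-1)\ln x$ is a multiple of $e$, so $r_i(u)=(\mathcal Ax^{m-1})_i/x_i^{m-1}$. Now (14) follows from Theorems 2 and 3.

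For (15), add a multiple of $e$ to $u-q^*$ to obtain a vector $\xi$ whose minimum is $2\varepsilon/\rho$. Apply the lower bound in (4) at $q^*$, and use $r(u)\le(\rho+2\varepsilon)e$. For every arc $i\to j$ of the graph of $M(q^*)$, this gives

$$\mu(\xi_j-\underline\xi)\le\sum_lM(q^*)_{il}(\xi_l-\underline\xi)\le2\varepsilon+\rho(\xi_i-\underline\xi)=\rho\xi_i .$$

Since $\mu\le\rho$ and $\underline\xi\le\xi_i$, we get $\xi_j\le(2\rho/\mu)\xi_i$. Every index can be reached by at most $\Delta$ arcs from an index where $\xi$ is smallest. This proves (15). □

We next count operations. Arithmetic operations on real numbers, comparisons, exponentials and logarithms each have unit cost.

**Theorem 7.** *Under the assumptions of Theorem 5, let $\mathcal A$ be given as a list of its $N$ nonzero entries. Algorithm 2, together with the additional steps of Theorem 6, has a randomized implementation whose output is always correct. Its expected number of operations is*

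$$O\left((mN+n)(\Lambda+1)\,\ln^{c+1}\frac{n(\Lambda+1)\bar r^{(0)}}{\varepsilon}\right),$$

*where $c$ is the constant in Theorem 4.*

**Proof.** Forming $K$, updating the tensor and updating $s$ cost $O(mN+n)$ operations in each step. The matrix $K$ has at most $mN+n$ nonzero entries, and $Ke\ge\tau e$.

The proof of Theorem 5 shows that the error never exceeds $B=7(\Lambda+1)$. Hence

$$0\le r(u)\le s\le\tau p_\tau+\tau Be\le(\bar r^{(0)}+\tau B)e .$$

By (13), $\tau\ge\varepsilon/(8(\Lambda+1))$ in every phase. Therefore

$$\frac{\|K\|_\infty}\tau\le\frac{2\bar r^{(0)}}\tau+2B+1=O\left(\frac{(\Lambda+1)\bar r^{(0)}}\varepsilon\right).$$

To obtain $\tau e\le Kv\le(1+\eta)\tau e$, apply Theorem 4 with $f=(1+\eta/2)\tau e$ and $\delta=\eta/(2+\eta)$. Here $\eta$ is either $1/8$ or $\varepsilon/(8\bar r^{(0)})$. Check the result by multiplying it by $K$, and repeat if the check fails. The expected number of trials is at most two. Multiplying the cost of a step by the step counts in Theorems 5 and 6 completes the proof. □

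Wang and Lyu [7] used chains to keep entries away from zero. The balance condition in a chain also bounds the principal ratio.

**Lemma 4.** *Let $\mathcal A\in\mathbb R_+^{[m,n]}$ be weakly irreducible, let $\underline a>0$, and put $b=\ln(\bar r^{(0)}/\underline a)$.*

*(i) Suppose that $i$ and $j$ lie on a chain of length $\ell$ whose entries are at least $\underline a$. Then $|q_i^*-q_j^*|\le(m-1)\ell(\ell-1)b/2$.*

*(ii) If $\mathcal A$ is irreducible and its positive entries are at least $\underline a$, then $\Lambda(\mathcal A)\le(n-1)b$.*

*(iii) If the zero pattern of $\mathcal A$ is symmetric and its positive entries are at least $\underline a$, then $\Lambda(\mathcal A)\le(m-1)\Delta b$.*

**Proof.** Write $q=q^*$. No entry of $\mathcal A[q]$ exceeds $\rho(\mathcal A)\le\bar r^{(0)}$. By (3),

$$a_{ii_2\cdots i_m}\ge\underline a\quad\Longrightarrow\quad\frac{q_{i_2}+\dots+q_{i_m}}{m-1}-q_i\le b .\tag{16}$$

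(i) Relabel the indices of the chain as $1,\dots,\ell$ so that $q_1\le\dots\le q_\ell$. Fix $k<\ell$. Let $(m-1)c_j$ be the number of occurrences of $j$ in the lists of the chain entries in rows $1,\dots,k$. Then $0\le c_j\le1$ and $\sum_jc_j=k$. The cycle in Definition 2 must leave $\{1,\dots,k\}$, so

$$\sum_{j\le k}(1-c_j)=\sum_{j>k}c_j\ge\frac1{m-1}.$$

Summing (16) over these $k$ entries gives

$$kb\ \ge\ \sum_{j>k}c_jq_j-\sum_{j\le k}(1-c_j)q_j\ \ge\ \frac{q_{k+1}-q_k}{m-1}.$$

Now sum over $k=1,\dots,\ell-1$.

(ii) Relabel so that $q_1\le\dots\le q_n$. Apply Definition 1 with $T=\{k+1,\dots,n\}$. For the resulting entry, (16) gives $q_{k+1}-q_k\le b$. Sum over $k$.

(iii) Take a positive entry, and permute its indices so that $q$ is smallest at the first one. By (16), the values of $q$ at its indices differ by at most $(m-1)b$. Add these bounds along a shortest path. □

**Corollary 1.** *Let $\mathcal A$ be index-cyclic symmetric positive, and let $0<\varepsilon<g_0$. Suppose that the chains required in Definition 2 have length at most $\ell$ and entries at least $\underline a$. Then*

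$$\Lambda(\mathcal A)\le(m-1)\ell(\ell-1)\ln\frac{\bar r^{(0)}}{\underline a},$$

*and Algorithm 2 stops after*

$$O\left(\Big(1+m\ell^2\ln\frac{\bar r^{(0)}}{\underline a}\Big)\ln\frac{2\bar r^{(0)}}\varepsilon\right)$$

*steps. For fixed $m$ and $\ell$, its expected cost is $N+n$ times a polylogarithm in $n$, $\bar r^{(0)}/\underline a$ and $\bar r^{(0)}/\varepsilon$.*

**Proof.** Every index lies on one of these chains together with $i_0$. Apply Lemma 4(i) twice, and then Theorems 5 and 7. □

One can always take $\ell=n$. Parts (ii) and (iii) of Lemma 4 likewise give step bounds that are polynomial in $n$ and logarithmic in the entries.

**Remark 1.** Reducible tensors can be treated by a perturbation, an idea used in [25]. Let $\mathcal A\in\mathbb R_+^{[m,n]}$ be arbitrary, and let $0<\varepsilon<\bar r^{(0)}$. Suppose that we are given a number $\Lambda$ such that some $q$ has $\operatorname{osc}q\le\Lambda$ and $\bar r(q)\le\rho(\mathcal A)+\varepsilon$.

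Add $\sigma=\varepsilon\exp(-\Lambda)/n$ to $a_{i1\cdots1}$ and to $a_{1i\cdots i}$ for every $i\ge2$. The resulting tensor $\mathcal A'$ is weakly irreducible. Theorems 2 and 3, applied at its Perron vector and at $q$, give

$$\rho(\mathcal A)\le\rho(\mathcal A')\le\rho(\mathcal A)+2\varepsilon .$$

Applying (16) to the new entries gives

$$\Lambda(\mathcal A')\le2\ln(2\bar r^{(0)}/\sigma)=2\Lambda+2\ln(2n\bar r^{(0)}/\varepsilon).$$

Theorems 5 and 7, with this value in place of $\Lambda$, therefore give an interval of length at most $3\varepsilon$ containing $\rho(\mathcal A)$.

## 4. Examples

We compare the two algorithms on two families. The comparisons are proved bounds, and no numerical experiments are reported.

**Example 1.** Fix $i_0$. Let $a_{ii_0i\cdots i}=a_{i_0\cdots i_0i}=i$ for $i\ne i_0$, and let all other entries vanish. This is Example 2 of [7]. The two entries belonging to each $i$ form a chain of length two. Since $\underline a\ge1$ and $\bar r^{(0)}\le n^2$, Corollary 1 gives $\Lambda(\mathcal A)\le4(m-1)\ln n$. For $\varepsilon<1$, Algorithm 2 therefore needs $O(m\ln n\,\ln(n/\varepsilon))$ steps. The step bound that results from (1) grows faster than exponentially in $n$.

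Example 1 compares only guarantees. The next family shows that Algorithm 1 is itself slow, however its shifts are chosen.

**Example 2.** Fix $0<\beta<1$. Choose an integer $h\ge3$ so large that

$$\theta:=2\sin\frac\pi h\le\frac{1-2^{\beta-1}}{20}.\tag{17}$$

For an integer $J\ge0$, divide $n=h(J+1)$ indices into blocks $0,\dots,J$, each identified with $\mathbb Z/h\mathbb Z$. Let $C$ be the cyclic shift on a block, so that $(Cf)_l=f_{l+1}$. Put

$$L=\bigoplus_{j=0}^J2^{-j-1}(I-C)+\nu\Big(I-\frac{ee^T}n\Big),\qquad\nu=2^{-J-2}\theta^2,\qquad P=I-L .$$

The matrix $P$ is positive and doubly stochastic.

Let $\omega=\exp(2\pi\mathrm i/h)$. Let $\varphi_j$ be the vector that equals $\omega^l$ at position $l$ of block $j$ and vanishes on the other blocks. Put

$$y^{(0)}=e+\frac12\sum_{j=0}^J\operatorname{Re}\varphi_j .$$

For any $m\ge2$, define $\mathcal A$ by

$$a_{ii'\cdots i'}=P_{ii'}\,y^{(0)}_{i'}/y^{(0)}_i\qquad(i,i'\in\langle n\rangle),$$

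with all other entries zero. This tensor is essentially positive, and so it is index-cyclic symmetric positive. Its Perron vector is given by $(x_i^*)^{m-1}=1/y^{(0)}_i$. The components of $y^{(0)}$ lie in $[1/2,3/2]$, and therefore

$$\rho(\mathcal A)=1,\qquad\Lambda(\mathcal A)\le\ln3,\qquad\bar r^{(0)}\le3 .$$

Call a real shift $\gamma_k$ in Algorithm 1 *admissible* if the numbers $r_i^{(k)}+\gamma_k$ are all positive or all negative. This is exactly the condition for $D_k$ to have a positive diagonal. It covers the whole range of shifts allowed in [7].

**Theorem 8.** *Apply Algorithm 1 to the tensor of Example 2, with any sequence of admissible shifts. If*

$$\bar r^{(k)}-\underline r^{(k)}\le\frac{\theta\,2^{-J}}{16h},\tag{18}$$

*then $k\ge2^{\beta J}$.*

*Consequently, for every $m\ge2$, $0<\beta<1$ and $0<\varepsilon\le\theta/(16h)$, there is an essentially positive tensor with*

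$$\rho(\mathcal A)=1,\qquad\Lambda(\mathcal A)\le\ln3,\qquad n\le h\log_2(1/\varepsilon),$$

*on which Algorithm 1 needs at least $(\theta/(32h))^\beta\varepsilon^{-\beta}$ steps for every admissible choice of shifts. On the same tensor, Algorithm 2 needs $O(\ln(1/\varepsilon))$ steps.*

**Proof.** (I) *The iterates.* The row sums always enclose $\rho(\mathcal A)=1$. So $1+\gamma_k$ is nonzero and has the same sign as every $r_i^{(k)}+\gamma_k$. Put $t_k=1/(1+\gamma_k)$. By induction, the nonzero entries of $\mathcal A^{(k)}$ are $P_{ii'}y^{(k)}_{i'}/y^{(k)}_i$, where

$$y^{(k+1)}=\frac{(P+\gamma_kI)y^{(k)}}{1+\gamma_k}=(I-t_kL)y^{(k)}>0 .$$

We have $Le=0$ and $L\varphi_j=\zeta_j\varphi_j$, where $\zeta_j=2^{-j-1}(1-\omega)+\nu$. Since $|1-\omega|=\theta$ and $\operatorname{Re}(1-\omega)=\theta^2/2$,

$$|\zeta_j|\ge2^{-j-1}\theta,\qquad0<\operatorname{Re}\zeta_j\le2^{-j-1}\theta^2 .\tag{19}$$

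Moreover,

$$y^{(k)}=e+\frac12\sum_{j=0}^J\operatorname{Re}(\pi_j\varphi_j),\qquad\pi_j=\prod_{l<k}(1-t_l\zeta_j).$$

The components of $y^{(k)}$ in each block are positive and sum to $h$. Hence

$$\bar r^{(k)}-\underline r^{(k)}\ge|r_i^{(k)}-1|=\frac{|(Ly^{(k)})_i|}{y_i^{(k)}}\ge\frac{|(Ly^{(k)})_i|}h$$

for every $i$. For a complex number $z$, the mean of $(\operatorname{Re}(z\omega^l))^2$ over $l$ is $|z|^2/2$. So some $l$ satisfies $|\operatorname{Re}(z\omega^l)|\ge|z|/2$. Taking $z=\zeta_j\pi_j$ and using (19), we obtain

$$\bar r^{(k)}-\underline r^{(k)}\ge\frac{|\zeta_j\pi_j|}{4h}\ge\frac{\theta\,2^{-J}}{8h}|\pi_j| .$$

Thus (18) implies $|\pi_j|\le1/2$ for every $j$.

(II) *The effect of one shift.* We claim that, for every real $t$,

$$\Psi(t):=\sum_{j=0}^J2^{\beta j}\ln|1-t\zeta_j|^2\ge-1 .\tag{20}$$

For $t\le0$, all terms are nonnegative. Let $t>0$, and put $\xi_j=t\theta2^{-j-1}$. Then $2^{\beta j}=(\xi_0/\xi_j)^\beta$, and (19) gives

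$$|1-t\zeta_j|^2\ge1-2\theta\xi_j+\xi_j^2 .$$

If $\xi_j<1$, the logarithm in (20) is at least $\ln(1-2\theta\xi_j)\ge-4\theta\xi_j$. By (17), these terms together contribute at least

$$-4\theta\,\xi_0^\beta\sum_{\xi_j<1}\xi_j^{1-\beta}\ge-\frac{4\theta\,\xi_0^\beta}{1-2^{\beta-1}}\ge-\frac{\xi_0^\beta}5 .$$

If $\xi_j\ge1$, the logarithm is at least $\ln(2-2\theta)>1/2$. There are three cases.

- If $\xi_0<1$, then $\Psi(t)\ge-1/5$.
- If $\xi_J\ge1$, then all terms are positive.
- Otherwise some $\xi_j$ lies in $[1,2)$. Its term is at least $\frac12(\xi_0/2)^\beta\ge\xi_0^\beta/4$, and so $\Psi(t)\ge0$.

This proves (20).

(III) *Conclusion.* If (18) holds, then parts (I) and (II) give

$$-k\le\sum_{l<k}\Psi(t_l)=\sum_{j=0}^J2^{\beta j}\ln|\pi_j|^2\le-2^{\beta J}\ln4 .$$

Hence $k\ge2^{\beta J}$.

Given $\varepsilon\le\theta/(16h)$, take the largest $J$ with $\varepsilon\le\theta2^{-J}/(16h)$. Then $2^J>\theta/(32h\varepsilon)$ and $J+1\le\log_2(1/\varepsilon)$. This gives the stated lower bound. The bound for Algorithm 2 follows from Theorem 5. □

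By Theorem 6, used with $\varepsilon/2$ in place of $\varepsilon$, the row sums in Example 2 can also be brought within $\varepsilon$ of each other in $O(\ln(1/\varepsilon))$ steps. Since $n=O(\ln(1/\varepsilon))$, the total work of Algorithm 2 is polylogarithmic in $1/\varepsilon$ for fixed $m$ and $\beta$. This remains true if Gaussian elimination is used in Step 1.

## 5. Conclusions

For every weakly irreducible nonnegative tensor, Algorithm 2 converges R-linearly at a rate that depends only on the logarithmic principal ratio $\Lambda$. In real arithmetic, its expected cost is $1+\Lambda$ times the input size, up to polylogarithmic factors. This is nearly linear for index-cyclic symmetric positive tensors of fixed order and bounded chain length. Tuning a real scalar shift in Algorithm 1 may help on particular tensors, but it cannot give such a guarantee, even for essentially positive tensors with bounded $\Lambda$.

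We have not analyzed rounding errors. We also do not know whether the nearly linear dependence on $\Lambda$ can be reduced while each step keeps a nearly linear cost.
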